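# Stability versus Discriminative Power of Graph Neural Networks under Edge Perturbations: the Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a graph neural network can tell graphs apart if it must be stable to insertions and deletions of edges. Consider permutation equivariant maps on $N$-node graphs whose output moves by at most $1$ in Euclidean norm when one edge changes. We prove that the largest separation such a map can guarantee between graphs that are $k$ edits apart, up to relabeling, is $1+k/N$, within a factor $O(\log^3N)$, for all $k\le cN^2$. The upper bound holds for every architecture. The lower bound is attained through the output distribution of one graph convolutional layer with random inputs. It follows that the least distortion of the graph edit distance in $\ell_1$ and in $\ell_2$ is $N$, up to logarithmic factors. Finally, we construct a distribution of sparse graphs on which no graph label can be predicted better than by a constant guess once slightly more than $\sqrt N$ random edges are deleted.

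## 1. Introduction

A Graph Convolutional Neural Network (GCN) is expected to give similar outputs on graphs that differ in a few edges, and different outputs on graphs that differ in many. Stability theory addresses the first requirement. Testa, Battiloro, Sardellitti and Barbarossa [1] bound the output change of a GCN layer by a sum of contributions of the perturbed edges, and measure how such perturbations degrade graph classification.

Any network can be made more stable by scaling its output down. A stability bound is therefore informative only in comparison with the separation that the network keeps between different graphs. In this paper we determine how large that separation can be, over all architectures.

**Related works.** The tension between stability and discriminability was identified for spectral filters in [2], and studied for more general layers in [3]. Random edge perturbations are treated in [1], [4]. These works analyze given architectures. The works [5], [6] relate message passing networks to metrics that vanish on graphs with the same Weisfeiler–Leman colors, and [7] studies bi-Lipschitz invariants of general group actions.

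For the edit distance, the optimal Euclidean distortion is known on disjoint unions of cliques [8]. On all graphs, Enflo's argument [9] gives a lower bound of order $N$ in $\ell_2$, and the results of Khot and Naor [10] on quotients of the cube give a polylogarithmic lower bound in $\ell_1$. We know of no earlier upper bound with an exponent below that of the trivial $O(N^2)$.

**Contribution.** Theorem 1 gives the optimal trade-off at every scale up to $cN^2$, in both norms, up to logarithmic factors. It rests on two results.

Theorem 2 shows that any two graphs at edit distance $\varepsilon N^2$ are distinguished by reading $O(\varepsilon^{-2}\log^6N)$ random adjacency entries in one fixed pattern. Its proof borrows the description of nodes by their adjacencies to sampled anchors [11], [12], multiscale matching as in [13], and Maurey's sampling argument as used in margin bounds [14]. Averaging a network over random node identifiers appears in [15].

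Theorem 3 constructs distant graphs that no stable map separates well. It combines the gadgets of Cai, Fürer and Immerman [16], whose robust versions appear in [17], with expander codes [18], robust rigidity [17], [19], and the Fourier method of [10]. Theorem 4 applies the same graphs to random perturbations.

## 2. Small Perturbations of Unlabeled Graphs

Graphs are simple and have node set $V=\{1,\dots,N\}$. An *edit* inserts or deletes one edge. The edit distance up to relabeling is
$$d(G,H)=\min_{\pi}\,|E(\pi G)\,\triangle\,E(H)|,$$
where $\pi$ ranges over the permutations of $V$. The Frobenius distance between adjacency matrices, up to relabeling, equals $\sqrt{2d(G,H)}$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

We use two standard tools. First, a sum $X$ of independent Bernoulli variables with $\mathbb EX=\mu$ satisfies
$$P\{X\le\mu/2\}\le e^{-\mu/8},\qquad P\{X\ge t\}\le\min\{e^{2\mu-t},\,(e\mu/t)^t\}.\tag{1}$$

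Second, a map $f$ from $\mathbb F_2^M$ to a Euclidean space has an expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. If $x$ is uniform and $x^{(i)}$ is $x$ with bit $i$ flipped, then
$$\sum_S|S|\,\|\hat f(S)\|^2=\frac14\sum_{i=1}^M\mathbb E\|f(x)-f(x^{(i)})\|^2.\tag{2}$$

## 3. Graph Convolutional Neural Networks

Let $\mathbf A$ and $\mathbf L$ be the adjacency matrix and the Laplacian of $G$. A GCN layer maps a feature matrix $\mathbf X$ to
$$\sigma\Big(\sum_{i\ge0}\mathbf L^i\mathbf X\mathbf W_i+\mathbf 1\mathbf w^T\Big),\tag{3}$$
where $\sigma$ acts entrywise. We need one particular layer, with random inputs.

Put $\Lambda=\log_2(2N)$, and let $m\le N$ be a power of two. We call $j=1,2,4,\dots,m$ the *levels*. There are at most $\Lambda$ of them. Draw the following nodes independently and uniformly, with replacement:

- $m$ *anchors* $a_1,\dots,a_m$;
- for each level $j$, a list of $\lceil m^2/(j\Lambda)\rceil$ *probes*.

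The *$j$-signature* of a node $u$ is $(\mathbf A(u,a_i))_{i\le j}$. The *sketch* of $G$ is the bit string consisting of all $\mathbf A(a_i,a_{i'})$ with $i<i'$ and, for each level $j$, the $j$-signatures of its probes. Let $\mu_m^G$ be the law of the sketch, viewed as a probability vector. It depends only on the isomorphism class of $G$.

The sketch is computed by one ReLU layer (3) followed by sum pooling, when the inputs are the indicator vectors of the sampled nodes. Indeed,
$$\mathbf A(u,a)=\mathbf 1^T\,\mathrm{ReLU}(\mathbf e_u-\mathbf L\mathbf e_a-\mathbf 1).$$

The sketch has at most $m^2/2+m^2+2m\le4m^2$ bits, and each bit reads a given pair of nodes with probability $2/N^2$. Aligning $G$ and $H$ optimally and using the same sampled nodes in both gives
$$\|\mu_m^G-\mu_m^H\|_1\le\frac{16m^2}{N^2}\,d(G,H).\tag{4}$$

## 4. Stability and Discriminability Bound

A *representation* is any map $G\mapsto\Phi(G)\in\mathbb R^{N\times F}$, of any width $F$. Fix $s\in\{1,2\}$ and let $\|\cdot\|_s$ be the entrywise $\ell_s$ norm. We make two assumptions.

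**H1. (Equivariance)** Relabeling the nodes of $G$ permutes the rows of $\Phi(G)$ in the same way.

**H2. (Stability)** If $G$ and $\tilde G$ differ by one edit, then $\|\Phi(G)-\Phi(\tilde G)\|_s\le1$.

H1 holds for GCNs of any depth, higher-order networks and graph transformers, provided that their inputs are computed equivariantly from the graph or are i.i.d. and averaged out. H2 is a normalization: it takes the largest effect of one edge as the unit. An isomorphism-invariant vector $\phi(G)$ is a special case, obtained by writing $N^{-1/s}\phi(G)$ in every row.

The best margin that can be guaranteed at distance $k$ is
$$M_s(N,k)=\sup_{\Phi}\ \min_{d(G,H)\ge k}\ \min_{\mathbf P}\|\Phi(G)-\mathbf P\Phi(H)\|_s,$$
where $\Phi$ satisfies H1 and H2, and $\mathbf P$ is a permutation matrix.

**Theorem 1.** *For $s\in\{1,2\}$ and $1\le k\le cN^2$,*
$$c\Big(1+\frac{k}{N\log^3N}\Big)^{2/s}\le M_s(N,k)\le C\Big(1+\frac kN\Big)^{2/s}.\tag{5}$$
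*Moreover, there is a single invariant map $\phi$ such that, for all nonisomorphic $G$ and $H$,*
$$\frac{c}{\log N}\Big(1+\frac{d(G,H)}{N\log^3N}\Big)^{2}\le\|\phi(G)-\phi(H)\|_s^s\le d(G,H).\tag{6}$$

For comparison, on labeled graphs the vector of edge indicators has margin $k^{1/s}$. We prove the two ingredients of Theorem 1 in Sections 4.1 and 4.2, and combine them in Section 4.3.

### 4.1. One random layer separates distant graphs

**Theorem 2.** *There is $C_0\ge1$ such that $\|\mu_m^G-\mu_m^H\|_1\le1$ implies $d(G,H)\le C_0N^2\Lambda^3/m$.*

*Proof.* We may assume that $N$ is large and $m\ge\Lambda$, since otherwise the conclusion is trivial for large $C_0$. Note that $N\le e^{\Lambda}$.

Let $\mathbf A$ and $\mathbf B$ be the adjacency matrices of $G$ and $H$. We regard $z=(u,w)\in V^2$ as a proposal to match node $u$ of $G$ with node $w$ of $H$. Define the *conflict* between two proposals by
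$$\kappa\big((u,w),(u',w')\big)=\mathbb 1\{\mathbf A(u,u')\ne\mathbf B(w,w')\}.$$
For probability measures $\gamma,\gamma'$ on $V^2$, put
$$\kappa_\gamma(z)=\mathbb E_{y\sim\gamma}\,\kappa(z,y),\qquad Q(\gamma',\gamma)=\mathbb E_{z\sim\gamma'}\,\kappa_\gamma(z).$$
The form $Q$ is symmetric. We look for a permutation whose proposals rarely conflict with each other.

*Step 1: three typical events.* Write $a_i$ for the anchors in $G$ and $b_i$ for those in $H$. Each of the following holds at all levels $j$ simultaneously with probability $1-o(1)$, uniformly in $G$, $H$ and $m$.

**(a)** *If two nodes of $H$ have the same $j$-signature, their rows of $\mathbf B$ differ on at most a fraction $12\Lambda/j$ of $V$, and on at most a fraction $12\Lambda/j$ of the list $b_1,\dots,b_m$.*

Fix two nodes. If their rows differ on more than a fraction $4\Lambda/j$ of $V$, their signatures agree with probability at most $e^{-4\Lambda}$. Otherwise, by (1), the rows differ at more than $12\Lambda m/j$ anchors with probability at most $e^{-4\Lambda}$. A union bound over the at most $\Lambda N^2$ cases proves (a).

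For $\mathbf a,\mathbf b\in V^j$, let $h^G_{\mathbf a}$ be the law of the signature of a uniform node of $G$ with respect to the list $\mathbf a$. Define $h^H_{\mathbf b}$ in the same way. Fix a set $Y_{\mathbf a,\mathbf b}\subseteq\{0,1\}^j$ attaining the total variation distance between these two laws.

**(b)** *For all $\mathbf a,\mathbf b\in V^j$, the fraction of level-$j$ probes of $G$ whose signature with respect to $\mathbf a$ lies in $Y_{\mathbf a,\mathbf b}$ is within $2j\Lambda/m$ of $h^G_{\mathbf a}(Y_{\mathbf a,\mathbf b})$. The corresponding statement holds for $H$ and $\mathbf b$.*

By Hoeffding's inequality, this fails at level $j$ with probability at most $4N^{2j}e^{-8j\Lambda}\le4e^{-6j\Lambda}$.

For lists $\mathbf z,\mathbf y\in(V^2)^j$, call $w$ a *witness* for $u$ if
$$\sum_{i\le j}\kappa\big((u,w),z_i\big)=0\qquad\text{and}\qquad\sum_{i\le j}\kappa\big((u,w),y_i\big)\le6\Lambda.$$
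Let $U_{\mathbf z,\mathbf y}$ be the set of nodes $u$ that have no witness.

**(c)** *For all $\mathbf z,\mathbf y\in(V^2)^j$,*
$$\frac{|U_{\mathbf z,\mathbf y}|}{N}\le\frac{2\,\#\{i\le m:a_i\in U_{\mathbf z,\mathbf y}\}}{m}+\frac{40j\Lambda}{m}.$$

For a fixed set of density at most $40j\Lambda/m$ there is nothing to prove. For a denser set, (1) bounds the failure probability by $e^{-5j\Lambda}$. There are at most $N^{4j}\le e^{4j\Lambda}$ sets, which proves (c).

By hypothesis, the two samplings can be coupled so that their sketches agree with probability at least $1/2$. Fix an outcome in which the sketches agree and (a)–(c) hold. Let $\alpha$ be the empirical measure of the proposals $z_i=(a_i,b_i)$, $i\le m$. Since the anchors have the same adjacencies in both graphs,
$$Q(\alpha,\alpha)=0.\tag{7}$$

*Step 2: a permutation.* The probes have the same signatures in both graphs. By (b), the laws of the $j$-signature of a uniform node in $G$ and in $H$ are therefore within total variation distance $4j\Lambda/m$.

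Process the levels in the order $m,m/2,\dots,1$. At level $j$, match as many still unmatched nodes of $G$ and $H$ with equal $j$-signatures as possible. At the end, match the remaining nodes arbitrarily, and call the resulting permutation $\pi$.

Pairs matched at higher levels also have equal $j$-signatures. Hence, after level $j$, the number of matched pairs with a given $j$-signature is the smaller of its multiplicities in $G$ and in $H$. It follows that
$$\frac1N\,\#\{u:\ u\text{ and }\pi(u)\text{ have different }j\text{-signatures}\}\le\frac{4j\Lambda}{m}.\tag{8}$$
Let $\beta$ be the law of $(u,\pi(u))$ for uniform $u$. Then $d(G,H)\le N^2Q(\beta,\beta)/2$.

*Step 3: replacing $\alpha$ by $\beta$.* We claim that, for $\gamma\in\{\alpha,\beta\}$,
$$Q(\beta,\gamma)\le144\,Q(\alpha,\gamma)+3240\,\Lambda^3/m.\tag{9}$$

Fix a level $j$. There is a list $\mathbf y\in(V^2)^j$ such that, for every $z\in V^2$,
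$$\kappa_\gamma(z)\le\frac\Lambda j\ \Longrightarrow\ \sum_{i\le j}\kappa(z,y_i)\le6\Lambda\ \Longrightarrow\ \kappa_\gamma(z)\le\frac{24\Lambda}{j}.\tag{10}$$
Indeed, draw the $y_i$ independently from $\gamma$. By (1), a given $z$ violates (10) with probability at most $e^{-3\Lambda}$, and $N^2e^{-3\Lambda}<1$.

Take $\mathbf z=(z_1,\dots,z_j)$ and $U=U_{\mathbf z,\mathbf y}$. If $i\le m$ and $\kappa_\gamma(z_i)\le\Lambda/j$, then $b_i$ is a witness for $a_i$, by (7) and (10). Event (c) covers all lists, including these, so
$$|U|/N\le2\,\alpha\{\kappa_\gamma>\Lambda/j\}+40j\Lambda/m.$$

Now suppose that $u\notin U$, and that $u$ and $\pi(u)$ have the same $j$-signature. A witness $w$ for $u$ satisfies $\kappa_\gamma(u,w)\le24\Lambda/j$ and has the same $j$-signature as $\pi(u)$. The second marginal of $\gamma$ is either uniform on $V$ or the empirical measure of the $b_i$. In both cases (a) gives
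$$\kappa_\gamma(u,\pi(u))\le\kappa_\gamma(u,w)+12\Lambda/j\le36\Lambda/j.$$
Together with (8), this shows that
$$\beta\{\kappa_\gamma>36\Lambda/j\}\le2\,\alpha\{\kappa_\gamma>\Lambda/j\}+44j\Lambda/m.$$

For each $t\in[\Lambda/m,1]$ there is a level with $t\le\Lambda/j<2t$. Thus
$$\beta\{\kappa_\gamma>72t\}\le2\,\alpha\{\kappa_\gamma>t\}+\frac{44\Lambda^2}{mt}.$$
We integrate over $t\in[0,1]$, bounding the left side by $1$ for $t<\Lambda/m$, and obtain
$$\frac{Q(\beta,\gamma)}{72}\le\frac\Lambda m+2Q(\alpha,\gamma)+\frac{44\Lambda^2}{m}\ln\frac m\Lambda.$$
This proves (9).

*Step 4: conclusion.* By (7) and (9) with $\gamma=\alpha$, we have $Q(\alpha,\beta)=Q(\beta,\alpha)\le3240\Lambda^3/m$. Then (9) with $\gamma=\beta$ gives $Q(\beta,\beta)\le145\cdot3240\,\Lambda^3/m$. ∎

### 4.2. Distant graphs that no stable map separates well

**Theorem 3.** *For every integer $q$ with $1\le q\le c_1N$, there is a random pair $(G,H)$ of graphs on $V$, each with at most $C_1Nq$ edges, such that:*

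1. *$d(G,H)\ge c_1Nq$ with probability at least $1/2$;*
2. *$\mathbb E\|\Phi(G)-\Phi(H)\|_s^s\le C_1q^2$ for every $\Phi$ satisfying H1 and H2;*
3. *if $q=1$, then $G$ and $H$ are independent and identically distributed.*

*Proof.* *Step 1: a code and an expander.* Fix a large even constant $r$. By the Gilbert–Varshamov bound, there is a subspace $K\subseteq\mathbb F_2^r$ with $1\le\dim K\le r/10$ such that every nonzero vector of $K^\perp$ has weight at least $r/100$.

Put $n=\lfloor N/(q(|K|+2r))\rfloor$. By taking $c_1$ small, we may assume that $n$ exceeds any prescribed constant. For all large $n$, there is a simple $r$-regular graph $\mathcal B$ on $n$ vertices with second eigenvalue at most $2\sqrt{r-1}+1\le r/400$ [20]. Let $E$ be its edge set, so that $|E|=rn/2$. At each vertex of $\mathcal B$, index the coordinates of $K$ by the incident edges.

We need the following property, with $c_2=10^{-5}$.

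**(P)** *If $T\subseteq E$ is nonempty, and its restriction to the edges at $w$ lies in $K^\perp$ for all vertices $w$ but at most one, then $|T|\ge c_2|E|$.*

Indeed, let $W$ be the set of endpoints of $T$. The weight bound on $K^\perp$ and the eigenvalue bound give
$$\frac{r|W|}{200}\le\frac{r(|W|-1)}{100}\le2|T|\le\frac{r|W|^2}{n}+\frac{r|W|}{400}.$$
Hence $|W|\ge n/400$ and $|T|\ge rn/160000\ge c_2|E|$.

*Step 2: the graphs.* We group the nodes into *cells*, and the cells into *fibers* of $q$ cells each.

- Each vertex $w$ of $\mathcal B$ has a fiber whose cells are copies of $K$.
- Each incidence $(w,e)$ of $\mathcal B$ has a fiber whose cells are copies of $\mathbb F_2$.

A node $v$ in a cell thus has a label $y(v)$ in $K$ or in $\mathbb F_2$. Fewer than $q(|K|+2r)$ nodes remain, and we leave them isolated.

For each edge $e=ww'$ of $\mathcal B$, introduce one bit for every pair consisting of a cell over $(w,e)$ and a cell over $(w',e)$. Let $x$ be the vector of all $|E|q^2$ bits. The graph $\Gamma_x$ has the following edges.

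- A node $u$ over $w$ and a node $v$ over $(w,e)$ are adjacent when $y(u)_e=y(v)$.
- For $e=ww'$, a node $v$ over $(w,e)$ and a node $v'$ over $(w',e)$ are adjacent when $y(v)+y(v')$ equals the bit of their two cells.

So $\Gamma_x$ has at most $6|K||E|q^2$ edges, and flipping one bit makes four edits.

Next we add a fixed graph $R$ that makes the cells recognizable. Between any two cells, $R$ is either complete or empty, and it has no other edges. With $t=\lceil nq/(160|K|)\rceil$, we require that $R$ have $O(Nq)$ edges and satisfy:

**(R)** *For any $2t$ distinct cells $D_1,\dots,D_t,D_1',\dots,D_t'$, at least $13|K||E|q^2$ pairs $\{i,j\}$ have $D_i,D_j$ joined and $D_i',D_j'$ not joined.*

To obtain $R$, join each pair of cells independently with probability $\theta=\lambda/n$. Choose the constant $\lambda$ so that
$$\mu:=\theta\binom t2\ge52|K||E|q^2.$$
Then $\mu/8\ge6rnq^2$. There are $(r+1)nq\le n^{3q}$ cells, and $2t\le nq$.

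By (1), the probability that some $t$ cells span at most $\mu/2$ joined pairs is at most $2^{(r+1)nq}e^{-\mu/8}$. The probability that some choice of $2t$ cells has at least $\mu/4$ pairs joined in both lists is at most
$$n^{3nq^2}(4e\theta)^{\mu/4}\le n^{3nq^2-\mu/8},$$
provided that $n\ge(4e\lambda)^2$. Both bounds tend to zero as $n\to\infty$, uniformly in $q$. Outside these two events, (R) holds. By Markov's inequality, $R$ has at most $\theta N^2=O(Nq)$ edges with probability at least $1/2$. So a suitable $R$ exists.

Let $G_x=\Gamma_x\triangle R$. For $b\in\mathbb F_2^E$, let $x+b$ be obtained by adding $b_e$ to every bit belonging to $e$. We take
$$G=G_x,\qquad H=G_{x+b},$$
with $x$ and $b$ independent and uniform. The edge bound and claim 3 are immediate.

For $g=(g_w)\in K^n$ and $e=ww'$, put $(\partial g)_e=(g_w)_e+(g_{w'})_e$. Add $g_w$ to all labels over $w$, and add $(g_w)_e$ to all labels over $(w,e)$. This defines a permutation $\pi_g$ that preserves every cell, and
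$$\pi_gG_x=G_{x+\partial g}.\tag{11}$$

*Step 3: the graphs are far apart.* There are at most $|K|^n\le2^{|E|/5}$ vectors $\partial g$. A Hamming ball of radius $|E|/10$ has at most $2^{0.47|E|}$ points. Hence, with probability at least $1-2^{-|E|/4}$, the vector $b$ differs from every $\partial g$ in at least $|E|/10$ places.

Fix such a $b$, any $x$, and any permutation $\pi$ of $V$. A *mismatch* is a pair of nodes whose adjacency in $G_x$ differs from that of its image in $G_{x+b}$. A node in a cell is *displaced* if $\pi$ moves it out of that cell. We show that there are at least $|E|q^2/5$ mismatches. This proves claim 1, because $|E|q^2$ has order $Nq$.

Suppose first that at most $nq/20$ nodes are displaced. Choose one node uniformly and independently from each fiber. For a chosen node $v$ that is not displaced, call $y(\pi v)+y(v)$ its *shift*. Let $g_w$ be the shift of the node chosen over $w$, or $0$ if that node is displaced.

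An edge $e=ww'$ has four chosen nodes, lying over $w$, $(w,e)$, $(w',e)$ and $w'$. Suppose that none of them is displaced and none of the three consecutive pairs is a mismatch. The contribution of $R$ to these pairs is unchanged by $\pi$. So the two middle shifts equal $(g_w)_e$ and $(g_{w'})_e$, and their sum is $b_e$. That is, $(\partial g)_e=b_e$.

This equality fails for at least $|E|/10$ edges. Every fiber has at least $2q$ nodes, so the expected number of edges with a displaced chosen node is at most
$$r\cdot\frac{nq/20}{2q}=\frac{|E|}{20}.$$
The expected number of chosen mismatches is thus at least $|E|/20$. Each pair is chosen with probability at most $1/(4q^2)$, so there are at least $|E|q^2/5$ mismatches.

Suppose now that more than $nq/20$ nodes are displaced. Fewer than $nq/40$ nodes lie outside all cells, so at least $nq/40$ nodes are sent to a different cell. Among them, greedily select $v_1,\dots,v_t$ so that the cells of $v_1,\dots,v_t,\pi v_1,\dots,\pi v_t$ are all distinct. This is possible because each selection excludes at most $4|K|$ nodes.

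By (R), at least $13|K||E|q^2$ edges of $R$ are sent to nonedges of $R$. Each is a mismatch unless it lies in $\Gamma_x$ or its image lies in $\Gamma_{x+b}$. At least $|K||E|q^2$ mismatches remain.

*Step 4: the outputs are close.* Let $\Phi$ satisfy H1, and put $f(x)=\Phi(G_x)$. For a set $S$ of bits, let $T(S)\subseteq E$ consist of the edges that own an odd number of bits of $S$. Then
$$\chi_S(x+b)=\chi_S(x)\chi_{T(S)}(b).$$

Consider row $v$ of $f$, where $v$ lies over $w_0$ or over some $(w_0,e)$. If $v$ lies in no cell, take any $w_0$. When $g$ is supported on one vertex $w\ne w_0$, the permutation $\pi_g$ fixes $v$. So H1 and (11) give $f_v(x+\partial g)=f_v(x)$. Consequently, if $\hat f_v(S)\ne0$, the restriction of $T(S)$ to the edges at $w$ lies in $K^\perp$ for every $w\ne w_0$. By (P),
$$\hat f(S)\ne0\ \text{ and }\ T(S)\ne\varnothing\quad\Longrightarrow\quad|S|\ge c_2|E|.\tag{12}$$
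Also, Parseval's identity gives
$$\mathbb E\|f(x)-f(x+b)\|_2^2=2\sum_{T(S)\ne\varnothing}\|\hat f(S)\|_2^2.\tag{13}$$

For $s=2$, assumption H2 implies that one bit flip moves $f$ by at most $4$. The sum in (2) is then at most $4|E|q^2$. By (12), the quantity in (13) is at most $8q^2/c_2$, which is claim 2.

For $s=1$, let $t_0<\dots<t_l$ be all the values taken by entries of $\Phi$. Replace each entry $\xi$ by the vector
$$\big(\sqrt{t_i-t_{i-1}}\ \mathbb 1\{\xi\ge t_i\}\big)_{1\le i\le l}.$$
This preserves H1 and turns $\ell_1$ distances into squared $\ell_2$ distances. The case $s=2$ then applies. ∎

### 4.3. The optimal trade-off

*Proof of Theorem 1.* For the upper bound, apply Theorem 3 with $q=\lceil k/(c_1N)\rceil$, which is admissible when $c$ is small. By Markov's inequality, some outcome has both $d(G,H)\ge k$ and $\|\Phi(G)-\Phi(H)\|_s^s\le3C_1q^2$.

For the lower bound, let $\phi_0(G)$ be $2^{-1/s}$ times the indicator vector of the isomorphism class of $G$. For each power of two $m\le N$, define entrywise
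$$\phi_m(G)=\Big(\frac{N^2}{16m^2}\,\mu_m^G\Big)^{1/s}.$$
Probability vectors satisfy
$$\|\sqrt\mu-\sqrt\nu\|_2^2\le\|\mu-\nu\|_1\le2\|\sqrt\mu-\sqrt\nu\|_2.$$
By (4), all these maps satisfy the right inequality of (6), and hence H2.

If $k\le2C_0N\Lambda^3$, the margin $1$ of $\phi_0$ suffices. Otherwise let $m$ be the least power of two exceeding $C_0N^2\Lambda^3/k$, so that $m\le2C_0N^2\Lambda^3/k<N$. If $d(G,H)\ge k$, Theorem 2 gives $\|\mu_m^G-\mu_m^H\|_1>1$, and therefore
$$\|\phi_m(G)-\phi_m(H)\|_s^s\ge\frac{N^2}{64m^2}\ge\Big(\frac{k}{16C_0N\Lambda^3}\Big)^2.$$
This proves (5). The argument for the lower bound works for every $k\le\binom N2$. Concatenating the at most $\Lambda+1$ maps and dividing by $(\Lambda+1)^{1/s}$ gives (6). ∎

The *distortion* of an embedding is the product of its Lipschitz constant and that of its inverse.

**Corollary 1.** *For large $N$, the least distortion of the space of unlabeled $N$-node graphs obeys the following bounds, up to absolute constants.*

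| Metric | Target | Lower bound | Upper bound |
|---|---|---|---|
| edit distance | $\ell_1$ | $N$ | $N\log^4N$ |
| edit distance | $\ell_2$ | $N\sqrt{\log N/\log\log N}$ | $N\log^{7/2}N$ |
| Frobenius distance | $\ell_2$ | $\sqrt N$ | $\sqrt N\log^2N$ |

*Proof.* The upper bounds follow from (6) and the inequality $(1+t)^2\ge\max\{t,t^2\}$. The first and third lower bounds follow from (5) with $k=N$.

For the second lower bound, let $\phi$ be invariant and satisfy H2 with $s=2$. Expand $\phi$ on the cube of all labeled graphs, and put $D=\lfloor\ln N/(4\ln\ln N)\rfloor$. Let $\phi'$ and $\phi''$ be the parts with $1\le|S|\le D$ and with $|S|>D$, respectively. By (2) and Markov's inequality, at least half of all graphs satisfy $\|\phi'\|\le2N$ and $\|\phi''\|\le2N/\sqrt D$.

The coefficient $\hat\phi(S)$ depends only on the isomorphism type of $S$. So $\phi'$ takes values in a space of dimension at most $(4D^2)^D\le N$. The ball of radius $2N$ in this space is covered by $(5\sqrt D)^N$ balls of radius $N/\sqrt D$. Hence some set of $2^{\binom N2-o(N^2)}$ graphs has an image under $\phi$ of diameter at most $6N/\sqrt D$.

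At most $N!\,2^{0.75\binom N2}$ labeled graphs lie within distance $N^2/10$ of a given graph. Two graphs of the set are therefore more than $N^2/10$ apart, and the distortion is at least $N\sqrt D/60$. ∎

**Remarks.** With $q=1$, Theorem 3 gives sparse graphs that differ in a constant fraction of their edges under every relabeling. Their outputs are nevertheless within a constant multiple of the largest effect of one edit.

Changing the norm does not remove this obstruction in polynomial dimension. Naor [21] proved that, for i.i.d. finitely supported vectors $X,X'$ in a $D$-dimensional normed space, there is a Hilbert-valued map $\psi$ with
$$\|\psi(u)-\psi(v)\|^2\le C\log(D+1)\|u-v\|,\qquad\mathbb E\|\psi(X)-\psi(X')\|^2\ge\mathbb E\|X-X'\|.$$
Applying Theorem 3 with $q=1$ to $\psi\circ\phi$ shows that every embedding $\phi$ of the edit distance in such a space has distortion at least $cN/\log(D+1)$.

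For $s=2$, the Johnson–Lindenstrauss lemma reduces the map in (6) to $O(N^2)$ coordinates, at the cost of a constant factor.

## 5. Expected Bound under Random Graph Perturbations

Suppose, as in [1], that each pair $e$ of nodes is perturbed with probability $p_e$, and put $B=\sum_ep_e$. For $s=2$, the map in (6) satisfies
$$\mathbb E\|\phi(G)-\phi(\tilde G)\|_2^2\le B.$$
If the perturbations are independent, (1) also gives
$$P\{\|\phi(G)-\phi(\tilde G)\|_2^2\ge2B+t\}\le e^{-t}.$$

One might hope to escape Theorem 3 by asking only for stability to uniformly random deletions, or by repairing the graph first. The next result shows that an obstruction remains.

**Theorem 4.** *Let $(G,H)$ be the pair constructed in Theorem 3. Obtain $\tilde G$ from $G$ by deleting each edge independently with probability $p$. For every $\Phi$ satisfying H1 and every estimator $\Psi$,*
$$\mathbb E\|\Phi(G)-\Psi(\tilde G)\|_2^2\ge\frac{1-e^{-cp^2N/q}}{2}\ \mathbb E\|\Phi(G)-\Phi(H)\|_2^2.\tag{14}$$
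*If $q=1$, then for every isomorphism-invariant class label $Y$ and every classifier $\hat Y$,*
$$P\{\hat Y(\tilde G)=Y(G)\}\le\max_yP\{Y(G)=y\}+e^{-cp^2N}.\tag{15}$$

*Proof.* Each bit of $x$ selects one of the two perfect matchings between two cells of size two. The graph $\tilde G$ reveals the bit unless both edges of the matching are deleted. These erasures have probability $p^2$ and are independent of each other and of $x$. Given $\tilde G$, the erased bits remain independent and uniform.

Let $I$ be the set of revealed bits and let $f(x)=\Phi(G_x)$. Then
$$\mathbb E[f\mid\tilde G]=\sum_{S\subseteq I}\hat f(S)\chi_S.$$
The conditional expectation minimizes the mean square error, so
$$\mathbb E\|f-\Psi(\tilde G)\|_2^2\ge\sum_S\big(1-(1-p^2)^{|S|}\big)\|\hat f(S)\|_2^2.$$
Statements (12) and (13) use only H1, and $|E|$ has order $N/q$. This proves (14).

For (15), let $f(x)$ be the indicator vector of $Y(G_x)$. When $q=1$ we have $T(S)=S$, so (12) applies to every nonempty $S$. Thus
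$$\mathbb E\big\|\mathbb E[f\mid\tilde G]-\mathbb Ef\big\|_2^2=\sum_{S\ne\varnothing}(1-p^2)^{|S|}\|\hat f(S)\|_2^2\le e^{-c_2p^2|E|}.$$
The accuracy of any classifier is at most $\mathbb E\max_y\mathbb E[f_y\mid\tilde G]$. By the last display, this is at most $\max_y\mathbb Ef_y+e^{-c_2p^2|E|/2}$. ∎

For $q=1$, the graphs have $\Theta(N)$ edges, and two independent samples typically differ in $\Omega(N)$ of them. Even so, once $p\sqrt N\to\infty$, no classification task on this distribution can be solved asymptotically better than by a constant guess. This holds although the fraction $p$ of deleted edges may tend to zero.

## 6. Conclusions

We determined, up to logarithmic factors, how much discriminative power is compatible with stability to edge edits. In units of the largest effect of one edit, the best Euclidean margin between graphs $k$ edits apart is $1+k/N$. No depth, width or choice of filters improves on it, and one convolutional layer with random inputs supplies the information needed to attain it.

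These are worst-case results for graphs whose nodes carry no identifying features. The constants in Theorem 3 are very large, and we do not claim that the optimal representation can be evaluated efficiently. The exact logarithmic factors remain open, as does the optimality of the rate $N^{-1/2}$ in Theorem 4.
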